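\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\fw}{\mathrm f}
\newcommand{\bw}{\mathrm b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Does Robustness Cost the Cross Section?\\
Minimax Estimation of Heterogeneous Responses\\ to Aggregate Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Ablay, Xu and Wang (2026) show that a correctly specified panel vector
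autoregression (panel VAR) estimates heterogeneous responses to an aggregate
shock at rate $(NT)^{-1/2}$ when $N=o(T^2)$, while the more robust panel local
projection (panel LP) is limited to $T^{-1/2}$. We show that the fast rate
requires neither correct specification nor $N=o(T^2)$. A recursive correction
of panel LPs attains it under omitted variables, omitted lags, and
moving-average terms of unknown order whenever $\log N=o(\sqrt T)$. When the
dynamics have finite order, $N$ is unrestricted. If unobserved aggregate shocks
have heterogeneous effects of size $\kappa$, the same estimator converges at
rate $(NT)^{-1/2}+\kappa T^{-1/2}$, and we prove that this rate is minimax.
Neither the estimator nor its standard error uses $\kappa$. At stable Gaussian
panel VARs satisfying a contraction condition, the estimator also attains the
exact efficiency bound under local misspecification.
\end{abstract}

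\section{Introduction}\label{sec:intro}

How strongly a firm reacts to a policy surprise depends on its balance sheet
when the surprise arrives. Applied work usually measures this dependence with a
panel local projection (panel LP), which relates future outcomes to the product
of the shock and a lagged firm characteristic \citep{jorda,ow}. Administrative
data may cover millions of firms, but they record a single path of the shock.
It is therefore not clear how much the number of units $N$ can compensate for a
small number of periods $T$.

The sharpest answer we know is due to \citet{axw}, henceforth AXW. Their
Theorem~1 shows that a jackknifed panel vector autoregression (panel VAR) is
asymptotically normal at rate $(NT)^{-1/2}$, provided that it is correctly
specified and $N=o(T^2)$. Their Theorem~2 shows that the panel LP has rate
$T^{-1/2}$ at positive horizons. They also show that omitted variables or
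moving-average terms generally make the panel VAR inconsistent, while the panel
LP stays consistent. These results suggest that protection against misspecified
dynamics reduces the effective sample size from $NT$ to $T$.

Our first result is that it does not. We construct a \emph{deconvolved panel
LP}, which subtracts from each outcome the estimated effects of the shocks that
arrive after impact. It converges at rate $(NT)^{-1/2}$ in an infinite-order
model that contains AXW's panel VAR and both of their misspecified
alternatives. The condition $N=o(T^2)$ is replaced by $\log N=o(\sqrt T)$, and
no condition on $N$ is needed in finite-order models. Moments of order $q>4$
suffice. AXW's identification and cumulant assumptions are not needed.

The second result identifies what does limit the value of the cross section.
Suppose that unobserved aggregate shocks also have heterogeneous effects, of
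size at most $\kappa$. For $\log N=o(\sqrt T)$, we show that the minimax rate is
\begin{equation}\label{eq:minimax}
\frac1{\sqrt{NT}}+\frac{\kappa}{\sqrt T}.
\end{equation}
The effective sample size is thus $T\min\{N,\kappa^{-2}\}$. The deconvolved LP
attains \eqref{eq:minimax} without knowledge of $\kappa$. Under a nondegeneracy
condition, one standard error is valid on both sides of the transition at
$N\asymp\kappa^{-2}$. Table~\ref{tab:rates} collects the rates.

\begin{table}[t]
\centering
\caption{Rates at a fixed horizon $h\ge1$ under linear exposure}
\label{tab:rates}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Estimator & Correct VAR & Misspecified VAR & Latent shocks\\
\midrule
Panel VAR & $(NT)^{-1/2}$, $N=o(T^2)$ & inconsistent & $T^{-1/2}$\\
Panel LP & $T^{-1/2}$ & consistent & $T^{-1/2}$\\
Deconvolved LP & $(NT)^{-1/2}$, any $N$ & $(NT)^{-1/2}$ &
 $(NT)^{-1/2}+\kappa T^{-1/2}$\\
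\bottomrule
\end{tabular}

\begin{minipage}{0.95\textwidth}
\vspace{0.4em}\footnotesize
The first two rows are AXW's conclusions for the generic case; their last
column refers to a fixed $\kappa>0$ in an otherwise correct VAR. The last two
entries of the third row hold for $\log N=o(\sqrt T)$ and are minimax.
\end{minipage}
\end{table}

The third result concerns constants. At a Gaussian panel VAR satisfying a
contraction condition, the deconvolved LP attains the local asymptotic minimax
bound when small moving-average terms cannot be ruled out. Robustness therefore
affects the asymptotic variance rather than the rate, and our estimator pays the
smallest possible price.

Our work draws on three lines of research. The first concerns inference with
micro data and macro shocks. \citet{as} show that lag controls and clustering by
date give valid panel LP inference uniformly over the relative size of macro and
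micro errors. We borrow from them the idea of letting this relative size vary
with the sample. \citet{dgjw} give conditions under which state-dependent LPs
are causal and develop sieve inference for them. We ask instead which part of
the aggregate error can be removed, and which part no estimator can remove.

The second line modifies LPs by using information dated after impact.
\citet{tz} and \citet{ags} add leads of the shock as controls. \citet{lusompa}
and \citet{bb} gain efficiency by transforming the outcome with estimated
innovations, and \citet{gwx} do so with additional instruments. Recursions that
peel off later treatments also appear in \citet{robins} and \citet{cfr}. Our
correction belongs to this family, and its algebra is not new. What we add is
the proof that in a micro panel it improves the rate to the optimal one, even
when the dynamics are unknown.

The third line concerns the bias of \citet{nickell}, which \citet{mss} document
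for panel LPs. We avoid it with the forward deviations of \citet{ab} and the
backward-demeaned instruments of \citet{hayakawa}. As in \citet{los}, the lag
order may grow with the sample.

\textit{Outline}--Section~\ref{sec:scalar} explains the idea with one variable.
Section~\ref{sec:parametric} presents the model, the estimator, and the main
theorem. Section~\ref{sec:lower} gives the lower bounds, and
Section~\ref{sec:conclusion} summarizes. All proofs are in the appendices.

\section{A scalar example}\label{sec:scalar}

This section is informal. The formal statements are in
Section~\ref{sec:parametric}.

\subsection{Removing post-impact shocks}

Let $x_{it}=\varepsilon_ty_{i,t-1}$, where $\varepsilon_t$ is the observed
aggregate shock, and suppose that
$y_{it}=\alpha_i+\phi y_{i,t-1}+\beta x_{it}+u_{it}$. One period ahead,
\[
y_{i,t+1}=(1+\phi)\alpha_i+\phi^2y_{i,t-1}+\phi\beta x_{it}
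 +\beta x_{i,t+1}+(\phi u_{it}+u_{i,t+1}).
\]
Write $\cL(w)$ for the coefficient on $x_{it}$ in a panel LP with outcome $w$.
By linearity,
\[
\cL(y_{\cdot+1})=\phi\beta+\beta\,\cL(x_{\cdot+1})+\cL(\phi u+u_{\cdot+1}).
\]
Apart from fixed-effect bias, the last term has order $(NT)^{-1/2}$. The middle
term reflects the chance correlation between $\varepsilon_t$ and
$\varepsilon_{t+1}$, and has order $T^{-1/2}$ however large $N$ is. It is the
source of AXW's slow rate. But $\cL(x_{\cdot+1})$ can be computed from the data,
and the impact regression $\cL(y)$ estimates $\beta$ precisely. The estimator
$\cL(y_{\cdot+1})-\cL(y)\cL(x_{\cdot+1})$ therefore eliminates the middle term
to first order.

\subsection{Misspecified dynamics}

Now suppose only that $y_{it}=a_i+\sum_{j\ge0}\Theta_jx_{i,t-j}+v_{it}$, where
$v_{it}$ is idiosyncratic with unknown serial correlation. Removing later shocks
is no longer enough. Let $\cA$ denote the path of the aggregate shock and
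$\eta_{it}$ the regression error. Given $\cA$, the score has mean
\begin{equation}\label{eq:condmean}
\frac1T\sum_t\varepsilon_t\,\mathrm{Cov}(y_{i,t-1},\eta_{it}\mid\cA).
\end{equation}
This is again of order $T^{-1/2}$ in general. Least squares makes the covariance
zero on average over aggregate paths, but we need it to vanish on each path.

It does so once enough lags of both $y$ and $x$ are included. These lags span
the past of $v$, so $\eta_{it}$ becomes the error in the best linear prediction
of future $v$ from that past. Given $\cA$, the state $y_{i,t-1}$ is a linear
function of $a_i$ and past $v$. Its coefficients depend on the aggregate path,
but $\eta_{it}$ is orthogonal to every such function. Hence \eqref{eq:condmean}
is zero, up to a truncation error that decays geometrically in the number of
lags.

\section{Parametric heterogeneity}\label{sec:parametric}

\subsection{A vector dynamic panel}

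We observe $y_{it}\in\mathbb R^m$ for $i\le N$ and $0\le t\le T$, and the scalar
shock $\varepsilon_t$ for $1\le t\le T$. The model is
$y_{it}=\lambda_t+y^0_{it}$, where $\lambda_t$ is an arbitrary random sequence
and
\begin{equation}\label{eq:model}
y^0_{it}=a_i+\sum_{j\ge0}(\Theta_j\varepsilon_{t-j}+F_{j,t-j})\,y^0_{i,t-j-1}+v_{it},
\qquad v_{it}=\sum_{j\ge0}\Xi_{ij}u_{i,t-j}.
\end{equation}
The unit effects $a_i$ are constants. The unobserved random matrix $F_{j,t}$
gives the heterogeneous effect, after $j$ periods, of the other aggregate shocks
dated $t$. The innovation $u_{it}$ may have more coordinates than $y_{it}$, and
the variance and serial correlation of $v_{it}$ may differ across units. For a
fixed horizon $h\ge0$ and a fixed difference $d\ne0$ between two predetermined
states, the target is AXW's heterogeneous response of the first variable,
\[
\theta_h=e_1'\Theta_hd,\qquad e_1=(1,0,\ldots,0)'.
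\]

We write $\cP(\kappa)$ for the processes satisfying
Assumptions~\ref{ass:sampling}--\ref{ass:solution} in
Appendix~\ref{app:assumptions}. These require independent innovations,
geometrically decaying coefficients, nondegenerate idiosyncratic noise, and a
causal stationary solution with $q>4$ moments. The index $\kappa$ bounds the
latent shocks through $\|F_{j,t}\|_q\le\kappa\rho^j$, where $\rho<1$.

Put $\Theta(z)=\sum_j\Theta_jz^j$ and $\Xi_i(z)=\sum_j\Xi_{ij}z^j$. A matrix
polynomial $A(z)$ with $A(0)=I$ is \emph{stable} if $\det A(z)\ne0$ for
$|z|\le1$. The model has \emph{order at most $p$} if there is a stable $A(z)$
such that $A(z)\Xi_i(z)=\Xi_{i0}$ for all $i$, and both $A(z)$ and
$A(z)\Theta(z)$ are polynomials of degree at most $p$. A correctly specified
panel VAR with $p$ lags has this property. We do not assume it in general.

\subsection{Deconvolved panel LP}

Choose $p\ge1$, let $x_{it}=\varepsilon_ty_{i,t-1}$, and set
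\[
R_{it}=(x_{it}',\,x_{i,t-1}',y_{i,t-1}',\ldots,x_{i,t-p}',y_{i,t-p}')'.
\]
Let $J_x$ be the selection matrix with $J_x'R_{it}=x_{it}$. Relabel the
$n=T-p-h$ usable origin periods as $1,\ldots,n$. For panel arrays $X$ and $Y$,
write $\bar X_t=N^{-1}\sum_iX_{it}$ and $\widetilde X_{it}=X_{it}-\bar X_t$, and
define
\begin{gather*}
\ip{X_s}{Y_t}=\frac1N\sum_i\widetilde X_{is}\widetilde Y_{it}',\qquad
[X,Y]=\frac1n\sum_{t=2}^{n-1}\ip{X_t^\fw}{Y_t^\bw},\\
X_{it}^\fw=X_{it}-\frac1{n-t}\sum_{s=t+1}^nX_{is},\qquad
Y_{it}^\bw=Y_{it}-\frac1{t-1}\sum_{s=1}^{t-1}Y_{is}.
\end{gather*}
For an outcome array $w$, let
\[
\widehat\Pi(w)=[w,R][R,R]^{-1},\qquad \cL(w)=\widehat\Pi(w)J_x .
\]
This is an instrumental-variables regression of $w^\fw$ on $R^\fw$ with time
effects and instruments $R^\bw$. The \emph{deconvolved panel LP} is
\begin{equation}\label{eq:estimator}
\widehat\Theta_k=\cL(y_{\cdot+k})-\sum_{j=1}^k\widehat\Theta_{k-j}\,\cL(x_{\cdot+j}),
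\quad k=0,\ldots,h,\qquad
\widehat\theta_h=e_1'\widehat\Theta_hd .
\end{equation}

For the standard error, let
$\widehat w_{it}=y_{i,t+h}-\sum_{j=1}^h\widehat\Theta_{h-j}x_{i,t+j}$ and
$\widehat\eta_{it}=\widehat w_{it}-\widehat\Pi(\widehat w)R_{it}$, and put
\begin{equation}\label{eq:se}
\widehat\psi_t=e_1'\ip{\widehat\eta_t^\fw}{x_t^\bw}[x,x]^{-1}d,\qquad
\widehat\omega^2=\frac1n\sum_{\substack{2\le s,t\le n-1\\|s-t|\le h}}
\widehat\psi_s\widehat\psi_t .
\end{equation}
Statistics may be defined arbitrarily when an inverse does not exist or
$\widehat\omega^2\le0$. The population versions $\psi_t$ and $\omega^2$ are given
in Appendix~\ref{app:population}.

Let $b_p=0$ if the model has order at most $p$, and $b_p=\rho_*^p$ otherwise.
Here $\rho_*\in(0,1)$ is a constant, supplied by Lemma~\ref{lem:projection}, that
does not depend on $N$, $T$, $p$, $\kappa$, or the process within the class.
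Define
\[
\tau=N^{-1/2}+\kappa+b_p .
\]

\begin{theorem}[Rate and asymptotic normality of the deconvolved panel LP]
\label{thm:main}
Let $T\to\infty$ and $p^2/T\to0$. Allow $N\ge2$, $\kappa$, and the process in
$\cP(\kappa)$ to vary arbitrarily with $T$. Then
\begin{equation}\label{eq:rate}
\widehat\theta_h-\theta_h=\frac1n\sum_{t=1}^n\psi_t+o_p(\tau T^{-1/2})
=O_p(\tau T^{-1/2}).
\end{equation}
If $\liminf\omega/\tau>0$, then also
\begin{equation}\label{eq:clt}
\widehat\omega/\omega\xrightarrow{p}1,\qquad
\sqrt T\,(\widehat\theta_h-\theta_h)/\widehat\omega\xrightarrow{d}N(0,1).
\end{equation}
The condition $\liminf\omega/\tau>0$ holds if $b_p=O(N^{-1/2})$ and either
\begin{enumerate}
\item[(i)] $\kappa=O(N^{-1/2})$; or
\item[(ii)] $(F_{j,t})_{j\ge0}$ is independent of $\varepsilon_t$ and
$\E(e_1'F_{h,t}d)^2\ge c\kappa^2$ for a fixed $c>0$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:mainproof} contains the proof.

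Since the theorem holds along every sequence, the rate is uniform over the
class. If $\log N=o(\sqrt T)$, the choice
\begin{equation}\label{eq:lags}
p=\bigl\lceil T^{1/4}(\log N)^{1/2}\bigr\rceil
\end{equation}
gives $p^2/T\to0$ and $p/\log N\to\infty$. Then $b_p=o(N^{-1/2})$, and
\eqref{eq:rate} becomes the rate \eqref{eq:minimax}. The rule \eqref{eq:lags}
involves no unknown quantity.

\subsection{Scope of the dynamic model}\label{sec:scope}

AXW's three linear designs are special cases of
\begin{equation}\label{eq:nest}
A(L)y^*_{it}=\alpha_i+\lambda^*_t+\sum_{j=0}^{p_B}B_jy_{i,t-j-1}\varepsilon_{t-j}+u^*_{it},
\qquad y_{it}=Jy^*_{it},
\end{equation}
where $A(z)$ is stable of degree $p_A$ and $J$ selects the observed
coordinates. Their panel VAR has $J=I$ and $p_B=0$. Their omitted-variables
model allows $J\ne I$ and unknown $p_A$. Their panel VARMA allows $p_B>0$. The
response is $\theta_h=e_1'\Theta_hd$ with
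$\Theta(z)=JA(z)^{-1}\sum_jB_jz^j$.

We impose on \eqref{eq:nest} the following conditions, which are contained in
AXW's Assumptions~A.1 and~A.2. The pair $(\varepsilon_t,\lambda_t^*)$ is
stationary. The shock $\varepsilon_t$ has mean zero and positive variance, and
is independent of the past of this pair. The $\alpha_i$ are iid, and the
$u_{it}^*$ are iid with mean zero and covariance $\Sigma_u\succ0$. The three
collections are mutually independent. The state $y_{it}^*$ is a fixed function
of $\alpha_i$ and $(\varepsilon_s,\lambda_s^*,u^*_{is})_{s\le t}$. Finally,
$\varepsilon_t$, $u_{it}^*$, and $y_{it}^*$ have $q>4$ moments.\footnote{For
their panel VAR, AXW derive stability from these assumptions in their
Lemma~A.1.}

When $J=I$, write $A(z)^{-1}=\sum_j\Phi_jz^j$. Let $\cA^+$ be generated by the
whole path of $(\varepsilon_t,\lambda_t^*)$, and define
\begin{equation}\label{eq:Vh}
\Sigma_\infty=\E\,\mathrm{Var}(x_{it}\mid\cA^+),\qquad
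V_h=d'\Sigma_\infty^{-1}d\;\sum_{j=0}^he_1'\Phi_j\Sigma_u\Phi_j'e_1 .
\end{equation}

\begin{corollary}[Root-$NT$ inference with and without correct specification]
\label{cor:axw}
Let \eqref{eq:nest} satisfy the conditions above, and let $N,T\to\infty$.
\begin{enumerate}
\item[(a)] If $\log N=o(\sqrt T)$ and $p$ is given by \eqref{eq:lags}, then
$\widehat\theta_h-\theta_h=O_p((NT)^{-1/2})$ and
$\sqrt T(\widehat\theta_h-\theta_h)/\widehat\omega\xrightarrow{d}N(0,1)$.
\item[(b)] If $J=I$, $p\ge\max\{p_A,p_B\}$, and $p^2/T\to0$, the conclusions of
(a) hold with no restriction on $N$, and
$\sqrt{NT}(\widehat\theta_h-\theta_h)\xrightarrow{d}N(0,V_h)$.
\item[(c)] If $J=I$ and $p_B=0$, estimate the panel VAR by
$[y,R^V][R^V,R^V]^{-1}$, where
$R^V_{it}=(x_{it}',y_{i,t-1}',\ldots,y_{i,t-p_A}')'$. The iterated response has
the limit distribution in AXW's Theorem~1, with no restriction on $N$.
\end{enumerate}
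\end{corollary}
Appendix~\ref{app:corproof} contains the proof.

Part (a) is the main improvement on AXW's Theorem~1: it gives their fast rate in
the models where their panel VAR is generally inconsistent. Part (c) adapts
\citet{hayakawa} to this setting and shows that their original limit does not
need $N=o(T^2)$ either.

The model \eqref{eq:model} keeps two restrictions of AXW's linear analysis.
Exposure is linear in the observed state, and the responses $\Theta_j$ are the
same for all units and dates.

\section{Lower bounds, efficiency, and robustness}\label{sec:lower}

\subsection{The minimax rate}

AXW note in their Section~3.4.2 that a latent shock with heterogeneous effects
slows the panel VAR to $T^{-1/2}$. The next theorem shows that no estimator
avoids this loss, and that both terms in \eqref{eq:minimax} are necessary.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Suppose that the constant $M$ in Appendix~\ref{app:assumptions} exceeds a
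threshold depending only on $q$ and $m$. There is $c>0$ such that, for all
$N\ge2$, $T\ge1$, and $\kappa\in[0,M]$,
\[
\inf_{\check\theta}\ \sup_{\mathbb P\in\cP(\kappa)}
\mathbb P\left(|\check\theta-\theta_h|\ge
c\Bigl\{\frac1{\sqrt{NT}}+\frac\kappa{\sqrt T}\Bigr\}\right)\ge\frac14,
\]
where the infimum is over all estimators.
\end{theorem}
Appendix~\ref{app:lower} contains the proof.

The reason for the second term is that even an infinite cross section reveals
only the total exposure $\Theta_h\varepsilon_t+F_{h,t}$ at each date. Separating
its two parts is a regression problem with $T$ observations.

\subsection{The efficiency bound}

Consider \eqref{eq:nest} with $J=I$, $p_B=0$, $\lambda_t^*=0$, $\E\alpha_i=0$,
and Gaussian $u_{it}^*$. Suppose that $\E|\alpha_i|^q<\infty$ and
$\|\varepsilon_t\|_q\sum_j|\Phi_jB_0|<1$. The latter condition ensures that
nearby models also have stationary solutions with $q$ moments. For
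$\gamma\in\mathbb R$, let $\mathbb P_\gamma$ be the stationary law of the panel
VARMA
\begin{equation}\label{eq:local}
A(L)y_{it}=\alpha_i+B_0x_{it}+\frac{\gamma}{\sqrt{NT}}\sum_{j=0}^hH_jx_{i,t-j}+u^*_{it},
\qquad H_j=\Sigma_u\Phi_{h-j}'e_1d'\Sigma_\infty^{-1}.
\end{equation}
Here $\Sigma_\infty$ and $V_h$ are evaluated at $\gamma=0$. Write
$\theta_h(\gamma)$ for the response under $\mathbb P_\gamma$.

\begin{theorem}[Local asymptotic efficiency]\label{thm:efficiency}
Let $N,T\to\infty$. Let $\varphi:[0,\infty)\to[0,\infty)$ be bounded,
continuous, and nondecreasing. Every estimator $\check\theta$ satisfies
\[
\lim_{\bar\gamma\to\infty}\ \liminf_{N,T\to\infty}\ \sup_{|\gamma|\le\bar\gamma}
\E_\gamma\,\varphi\bigl(\sqrt{NT}\,|\check\theta-\theta_h(\gamma)|\bigr)
\ge\E\,\varphi\bigl(|N(0,V_h)|\bigr).
\]
Equality holds for $\widehat\theta_h$ if $p\ge\max\{p_A,h\}$ and $p^2/T\to0$.
\end{theorem}
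Appendix~\ref{app:efficiency} contains the proof.

At $\gamma=0$ and $h\ge1$, the panel VAR can have a smaller variance than $V_h$.
Theorem~\ref{thm:efficiency} shows that no such gain is uniform over
moving-average terms of order $(NT)^{-1/2}$.

\section{Conclusion}\label{sec:conclusion}

For exposure that is linear in the predetermined state, we have shown the
following.
\begin{enumerate}
\item Misspecified dynamics do not reduce the effective sample size below $NT$.
The slow rate of the ordinary panel LP comes from terms that can be estimated
and removed.
\item Latent aggregate shocks with heterogeneous effects do reduce it. The best
attainable effective sample size is $T\min\{N,\kappa^{-2}\}$.
\item A single estimator attains this rate for every $\kappa$, and it is
efficient under local misspecification of the Gaussian panel VAR in
\eqref{eq:local}.
\end{enumerate}
We have not shown that $\log N=o(\sqrt T)$ is necessary in the infinite-order
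model. Nor do we treat growing horizons or AXW's nonparametric exposure
functions. Our orthogonality argument uses the linearity of the state given the
aggregate path, so the nonparametric case needs a further idea.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Parametric results}

Throughout, $|\cdot|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\|X\|_q=(\E|X|^q)^{1/q}$.

\subsection{Assumptions}\label{app:assumptions}

Fix $q>4$, $M\ge1$, and $\rho\in(0,1)$. For $\kappa\in[0,M]$, the class
$\cP(\kappa)$ is defined by the following three conditions.

\begin{assumption}[Sampling]\label{ass:sampling}
The vectors $\xi_t=(\zeta_t,u_{1t},\ldots,u_{Nt})$, $t\in\mathbb Z$, are iid,
and their $N+1$ components are mutually independent. The shock $\varepsilon_t$
and the matrices $F_{j,t}$ are time-invariant functions of the aggregate
innovation $\zeta_t$. Moreover,
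\begin{gather*}
\E\varepsilon_t=0,\qquad \sigma_\varepsilon^2=\E\varepsilon_t^2\ge M^{-1},\qquad
\E[F_{j,t}\mid\varepsilon_t]=0,\\
\E u_{it}=0,\qquad\E u_{it}u_{it}'=I,\qquad
\max\{\|\varepsilon_t\|_q,\|u_{it}\|_q\}\le M .
\end{gather*}
\end{assumption}

\begin{assumption}[Decay and nondegeneracy]\label{ass:decay}
For all $i$ and $j$, $\max\{|\Theta_j|,|\Xi_{ij}|\}\le M\rho^j$ and
$\|F_{j,t}\|_q\le\kappa\rho^j$. For $z=0$ and for $|z|=1$,
$\Xi_i(z)\Xi_i(\bar z)'\succeq M^{-1}I$.
\end{assumption}

\begin{assumption}[Causal solution]\label{ass:solution}
Each $y^0_{it}$ solves \eqref{eq:model} and is a time-invariant function of
$(\zeta_s,u_{is})_{s\le t}$. Also $N^{-1}\sum_i\E|y^0_{it}|^q\le M^q$.
\end{assumption}

Cross-sectional demeaning removes $\lambda_t$ from $y_{it}$ and
$\varepsilon_t\lambda_{t-1}$ from $x_{it}$. In the lemmas and in the proof of
Theorem~\ref{thm:main} we therefore take $y=y^0$.

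\subsection{Population notation}\label{app:population}

Let $\cF_t=\sigma(\xi_s:s\le t)$ and $\cA=\sigma(\zeta_s:s\in\mathbb Z)$. Put
\[
G_{j,t}=\Theta_j\varepsilon_t+F_{j,t},\qquad
f_{it}=\sum_{j\ge0}F_{j,t-j}y_{i,t-j-1},
\]
so that
\begin{equation}\label{eq:three}
y_{it}=a_i+\sum_{j\ge0}\Theta_jx_{i,t-j}+f_{it}+v_{it}.
\end{equation}
For $0\le k\le h$, define
\begin{gather*}
r_{it}=R_{it}-\E R_{it},\qquad Q=\E\ip{r_t}{r_t},\qquad
\Sigma_x=\E\ip{x_t}{x_t},\\
w_{it,k}=y_{i,t+k}-a_i-\sum_{j=1}^k\Theta_{k-j}x_{i,t+j},\\
\Pi_k=\E\ip{w_{t,k}}{r_t}Q^{-1},\qquad \eta_{it,k}=w_{it,k}-\Pi_kr_{it}.
\end{gather*}
Lemma~\ref{lem:projection} shows that $Q$ is invertible. The date score and its
long-run variance are
\[
\psi_t=e_1'\ip{\eta_{t,h}}{x_t}\Sigma_x^{-1}d,\qquad
\omega^2=\sum_{|j|\le h}\E\psi_t\psi_{t-j}.
\]

\subsection{Dependence notation}

The constants $c,C>0$ and $\varrho\in(0,1)$ may change from line to line. They
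depend only on $(q,M,\rho,m,h,d)$. Let $\bar q=(q+4)/2\in(4,q)$, and let
\[
\chi_i=1+\|y_{it}\|_q,\qquad\text{so that}\qquad N^{-1}\sum_i\chi_i^2\le C .
\]

For $X_t=X(\xi_t,\xi_{t-1},\ldots)$, let $X_t^\dagger$ be the value obtained when
$\xi_0$ is replaced by an independent copy $\xi_0^\dagger$. We write
$X\prec_{q'}\chi$ if
\[
\|X_0\|_{q'}\le C\chi,\qquad
\|X_t-X_t^\dagger\|_{q'}\le C\chi\varrho^t\quad(t\ge0).
\]
The subscript is omitted when $q'=\bar q$. For a process that looks at most $h$
periods ahead, the notation refers to its $h$th lag.

Let $P_t=\E[\,\cdot\mid\cF_t]-\E[\,\cdot\mid\cF_{t-1}]$. Then
$X_t-\E X_t=\sum_{j\ge0}P_{t-j}X_t$ and
$\|P_0X_j\|_{q'}\le\|X_j-X_j^\dagger\|_{q'}$ \citep{wu}. We also use
Burkholder's inequality in the following form: for martingale differences $Z_j$,
$q'>1$, and $q''=\min\{q',2\}$,
\begin{equation}\label{eq:burk}
\Bigl\|\sum_jZ_j\Bigr\|_{q'}^{q''}\le C_{q'}\sum_j\|Z_j\|_{q'}^{q''}.
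\end{equation}
If $X\prec_{q'}\chi$ and $Y\prec_{q'}\chi'$, the following rules apply.
\begin{enumerate}
\item[(R1)] If $|\pi_\ell|\le Cb\varrho^\ell$, then
$\sum_{\ell\ge0}\pi_\ell X_{t-\ell}\prec_{q'}b\chi$. If $q'\ge2$, then
$X_tY_t'\prec_{q'/2}\chi\chi'$.
\item[(R2)] For $j\ge0$, the process $t\mapsto P_tX_{t+j}$ is
$\prec_{q'}\chi\varrho^j$.
\item[(R3)] If $q'\ge2$, then $|\mathrm{Cov}(X_s,Y_t)|\le C\chi\chi'\varrho^{|s-t|}$.
\item[(R4)] If $1<q'\le2$, then
$\|\sum_tc_t(X_t-\E X_t)\|_{q'}\le C\chi(\sum_t|c_t|^{q'})^{1/q'}$.
\end{enumerate}
Rule (R1) follows from the inequalities of Minkowski and H\"older. For (R2),
conditional Jensen shows that replacing $\xi_0$ changes $P_tX_{t+j}$ by at most
$2\|X_{t+j}-X_{t+j}^\dagger\|_{q'}$. For (R3), expand both variables in the
orthogonal projections $P_j$. For (R4), apply \eqref{eq:burk} to
$\sum_tc_tP_{t-j}X_t$ and sum over $j$. Note also that $X_i\prec b\chi_i$ for all
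$i$ implies $\bar X\prec b$ and $\widetilde X_i\prec b\chi_i$.

For an $n\times n$ matrix $K$, let $\|K\|_D=\max_j\sum_t|K_{t+j,t}|$. Let
$\iota_t$ be the $t$th unit vector in $\mathbb R^n$, and define
\begin{gather*}
\iota_t^+=\frac1{n-t}\sum_{s>t}\iota_s,\qquad
\iota_t^-=\frac1{t-1}\sum_{s<t}\iota_s,\\
W^{(t)}=(\iota_t-\iota_t^+)(\iota_t-\iota_t^-)',\qquad W=\sum_{t=2}^{n-1}W^{(t)}.
\end{gather*}
Then $[X,Y]=n^{-1}\sum_{s,t}W_{st}\ip{X_s}{Y_t}$.

\subsection{Decomposition of the estimator}

Forward and backward demeaning remove unit constants. Hence
$\widehat Q:=[R,R]=[r,r]$, and \eqref{eq:estimator} can be written as
\[
\widehat\Theta_k=\cL(w_k)-\sum_{j=1}^k(\widehat\Theta_{k-j}-\Theta_{k-j})\cL(x_{\cdot+j}).
\]
Lemma~\ref{lem:projection}(a) gives $\Pi_kJ_x=\Theta_k$ and
$Q^{-1}J_x=J_x\Sigma_x^{-1}$. Using
$\widehat Q^{-1}=Q^{-1}-\widehat Q^{-1}(\widehat Q-Q)Q^{-1}$, we obtain the exact
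identity
\begin{align}
\widehat\Theta_k-\Theta_k
={}&\frac1n\sum_t\ip{\eta_{t,k}}{x_t}\Sigma_x^{-1}
+\frac1n\sum_{s,t}(W-I)_{st}\ip{\eta_{s,k}}{x_t}\Sigma_x^{-1}\nonumber\\
&-[\eta_k,r]\widehat Q^{-1}(\widehat Q-Q)J_x\Sigma_x^{-1}
-\sum_{j=1}^k(\widehat\Theta_{k-j}-\Theta_{k-j})\cL(x_{\cdot+j})\nonumber\\
=:{}&I_k+II_k+III_k+IV_k.\label{eq:decomp}
\end{align}

\subsection{Lemmas}

The lemmas maintain Assumptions~\ref{ass:sampling}--\ref{ass:solution} and are
proved in Appendix~\ref{app:lemmaproofs}.

\begin{lemma}[Orthogonality and stability]\label{lem:stability}
\leavevmode
\begin{enumerate}
\item[(a)] The arrays $x$, $f$, and $v$ have mean zero and are mutually
uncorrelated across all units and dates. Also $\E x_{is}x_{i't}'=0$ for $s\ne t$
and all $i,i'$.
\item[(b)] Let $(D_t)_{t\le t_0}$ be bounded in $L^2$. Suppose that, for every
$t\le t_0$, $\zeta_t$ is independent of $(\zeta_s,D_s)_{s<t}$ and
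$D_t=\sum_{j\ge0}G_{j,t-j}D_{t-j-1}$. Then $D_t=0$ for all $t\le t_0$.
\item[(c)] We have $y_i\prec\chi_i$, $x_i\prec\chi_i$, $f_i\prec\kappa\chi_i$, and
$v_i\prec1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Bilinear forms]\label{lem:bilinear}
Let $X$ and $Y$ be arbitrary time shifts of centered scalar processes that are
$\prec_4\chi$ and $\prec_4\chi'$. For $Z=\sum_{s,t}K_{st}X_sY_t$,
\[
\|Z-\E Z\|_2\le C\chi\chi'\|K\|_F,\qquad|\E Z|\le C\chi\chi'\|K\|_D,
\]
where $C$ does not depend on the shifts.
\end{lemma}

\begin{lemma}[Demeaning weights]\label{lem:weights}
The matrices $W^{(t)}$ and $W$ are lower triangular. In each of the norms
$\|\cdot\|_F$ and $\|\cdot\|_D$,
\[
\|W-I\|\le C\log n,\qquad
\|W^{(t)}-\iota_t\iota_t'\|\le C\{(n-t)^{-1/2}+(t-1)^{-1/2}\}.
\]
\end{lemma}

\begin{lemma}[Population projection]\label{lem:projection}
There is $\rho_*\in(0,1)$, depending only on $(q,M,\rho,m,h)$, such that the
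following hold for $0\le k\le h$ and all $p$.
\begin{enumerate}
\item[(a)] $cI\preceq Q\preceq CI$, $Q^{-1}J_x=J_x\Sigma_x^{-1}$, and
$\Pi_kJ_x=\Theta_k$.
\item[(b)] $\eta_{it,k}=\nu_{it,k}+\delta_{it,k}$, where $\delta_{i,k}$ is
centered and $\delta_{i,k}\prec(\kappa+b_p)\chi_i$. The process $\nu_{i,k}$ is a
linear filter of $u_i$, with $\nu_{i,k}\prec1$ and $\bar\nu_k\prec N^{-1/2}$. For
$t\le s$, almost surely,
\begin{equation}\label{eq:key}
\sum_i\E[\nu_{is,k}r_{it}'\mid\cA]=0,\qquad
\E[\bar\nu_{s,k}\bar r_t'\mid\cA]=0 .
\end{equation}
\item[(c)] If the model has order at most $p$, then
$\nu_{it,k}=\sum_{j=0}^k\Xi_{ij}u_{i,t+k-j}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gram matrices and scores]\label{lem:scores}
\leavevmode
\begin{enumerate}
\item[(a)] Every entry of $\widehat Q-Q$, and of $[x_{\cdot+j},r]$ for
$1\le j\le h$, has $L^2$ norm at most $Cn^{-1/2}$.
\item[(b)] If $K$ is lower triangular, every entry of
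$\sum_{s,t}K_{st}\ip{\eta_{s,k}}{r_t}$ has $L^2$ norm at most
$C\tau(\|K\|_F+\|K\|_D)$. For $K=I$, the bound improves to $C\tau\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Date score]\label{lem:date}
Let $\mu_t=\sum_{j=0}^hP_t\psi_{t-j}$ and $z_{it}=d'\Sigma_x^{-1}\widetilde x_{it}$.
\begin{enumerate}
\item[(a)] We have $\psi_t=\sum_{j=0}^hP_{t+j}\psi_t$ and $\omega^2=\E\mu_t^2$.
Both $\psi$ and $\mu$ are $\prec_{\bar q/2}\tau$.
\item[(b)] We have $\omega^2\ge\omega_u^2\ge c/N$, where
\begin{equation}\label{eq:omegau}
\omega_u^2=\frac1{N^2}\sum_i\sum_{j=0}^h|\Xi_{ij}'e_1|^2\,\E z_{it}^2 .
\end{equation}
If $\kappa=0$ and the model has order at most $p$, then $\omega^2=\omega_u^2$. If
$(F_{j,t})_j$ is independent of $\varepsilon_t$, then
$\omega^2\ge\omega_u^2+\sigma_\varepsilon^{-2}\E(e_1'F_{h,t}d)^2$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:mainproof}

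\emph{Expansion.} Note that $n/T\to1$ and that $r_{it}$ has $O(p)$ coordinates.
By Lemma~\ref{lem:scores}(a), $|\widehat Q-Q|=O_p(p/\sqrt n)=o_p(1)$, so
$|\widehat Q^{-1}|=O_p(1)$. The same lemma gives
\[
|(\widehat Q-Q)J_x|=O_p(\sqrt{p/n}),\qquad
|\widehat\Pi(x_{\cdot+j})|=O_p(\sqrt{p/n}).
\]
Apply Lemma~\ref{lem:scores}(b) with $K=I$ and with $K=W-I$, and use
Lemma~\ref{lem:weights}. This yields
\[
I_k=O_p(\tau/\sqrt n),\qquad II_k=O_p(\tau\log n/n),\qquad
|[\eta_k,r]|=O_p(\tau\sqrt{p/n}).
\]
Hence $III_k=O_p(\tau p/n)=o_p(\tau/\sqrt n)$. We have $IV_0=0$ and
$\cL(x_{\cdot+j})=o_p(1)$. Induction on $k$ in \eqref{eq:decomp} now gives
$\widehat\Theta_k-\Theta_k=I_k+o_p(\tau/\sqrt n)$, which proves \eqref{eq:rate}.

\emph{Normality.} Suppose that $\liminf\omega/\tau>0$. By
Lemma~\ref{lem:date}(a), $\sum_{t=1}^n\psi_t$ and $\sum_{t=1}^n\mu_t$ differ by at
most $h(h+1)$ terms, each of $L^2$ norm $O(\tau)$. The $\mu_t$ are martingale
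differences. Rule (R1) gives $\mu^2\prec_{\bar q/4}\tau^2$, and $\bar q/4>1$.
By (R4), $(n\omega^2)^{-1}\sum_t\mu_t^2\xrightarrow{p}1$. Moreover,
\[
\frac{\E\max_{t\le n}\mu_t^2}{n\omega^2}
\le\frac{n^{4/\bar q}\|\mu_0\|_{\bar q/2}^2}{n\omega^2}\to0 .
\]
These two conditions imply
$(\omega\sqrt n)^{-1}\sum_t\mu_t\xrightarrow{d}N(0,1)$
\citep[Theorem~3.2, with a constant limiting variance]{hh}. Together with
\eqref{eq:rate}, this gives
$\sqrt T(\widehat\theta_h-\theta_h)/\omega\xrightarrow{d}N(0,1)$.

\emph{Variance estimation.} We have
\begin{align*}
\widehat\eta_{it}^\fw-\eta_{it,h}^\fw
&=-\{\widehat\Pi(\widehat w)-\Pi_h\}r_{it}^\fw
-\sum_{j=1}^h(\widehat\Theta_{h-j}-\Theta_{h-j})(x_{\cdot+j})_{it}^\fw,\\
\widehat\Pi(\widehat w)-\Pi_h
&=[\eta_h,r]\widehat Q^{-1}
-\sum_{j=1}^h(\widehat\Theta_{h-j}-\Theta_{h-j})\widehat\Pi(x_{\cdot+j})
=O_p(\tau\sqrt{p/n}).
\end{align*}
By H\"older's inequality, every entry of $\ip{r_t^\fw}{x_t^\bw}$ and of
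$\ip{(x_{\cdot+j})_t^\fw}{x_t^\bw}$ is bounded in $L^2$. Therefore
\[
\frac1n\sum_t\bigl|\ip{\widehat\eta_t^\fw-\eta_{t,h}^\fw}{x_t^\bw}\bigr|^2
=O_p(\tau^2p^2/n).
\]
Lemma~\ref{lem:scores}(b) with $K=W^{(t)}-\iota_t\iota_t'$, together with
Lemma~\ref{lem:weights}, gives
\[
\frac1n\sum_t\E\bigl|\ip{\eta_{t,h}^\fw}{x_t^\bw}-\ip{\eta_{t,h}}{x_t}\bigr|^2
\le C\tau^2\frac{\log n}n .
\]
With $K=\iota_t\iota_t'$, it gives $\|\ip{\eta_{t,h}}{x_t}\|_2\le C\tau$. Since
$[x,x]-\Sigma_x=o_p(1)$, we conclude that
$n^{-1}\sum_t(\widehat\psi_t-\psi_t)^2=o_p(\tau^2)$ and
$n^{-1}\sum_t\psi_t^2=O_p(\tau^2)$. By Cauchy--Schwarz, replacing $\widehat\psi$
with $\psi$ in \eqref{eq:se} changes $\widehat\omega^2$ by $o_p(\tau^2)$. Rules
(R1) and (R4), applied to $\psi_t\psi_{t-j}$ for $0\le j\le h$, then give
$\widehat\omega^2=\omega^2+o_p(\tau^2)$. This proves \eqref{eq:clt}.

The sufficiency of (i) and (ii) follows from Lemma~\ref{lem:date}(b).\qed

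\subsection{Proof of Corollary~\ref{cor:axw}}\label{app:corproof}

\emph{Reduction to \eqref{eq:model}.} Set $\lambda_t=\E[y_{it}\mid\cA^+]$, which
does not depend on $i$, and $y^0_{it}=y_{it}-\lambda_t$. By \eqref{eq:nest},
$\alpha_i+\lambda_t^*$ is integrable, and by independence so is each summand.
Subtract from \eqref{eq:nest} its conditional expectation given $\cA^+$, and
invert $A(L)$. This shows that $y^0$ solves \eqref{eq:model} with
$\zeta_t=\varepsilon_t$, $F_{j,t}=0$, and
\[
a_i=JA(1)^{-1}(\alpha_i-\E\alpha_i),\qquad
\Xi_i(z)=JA(z)^{-1}\Sigma_u^{1/2},\qquad u_{it}=\Sigma_u^{-1/2}u_{it}^* .
\]
Assumptions~\ref{ass:sampling} and~\ref{ass:decay} hold for suitable $M$ and
$\rho$.

To check Assumption~\ref{ass:solution}, let
$\check y_{it}=\E[y^0_{it}\mid\alpha_i,(\varepsilon_s,u_{is})_{s\in\mathbb Z}]$.
It solves the same equation. Innovations dated after $t$ are independent of
everything dated $t$ or earlier, so $\check y_{it}$ is a time-invariant function
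of $\alpha_i$ and $(\varepsilon_s,u_{is})_{s\le t}$. By the strong law,
$\sup_NN^{-1}\sum_i\E[|\check y_{it}|^q\mid\alpha_i]<\infty$ almost surely. Thus,
conditionally on almost every sequence $(\alpha_i)$, the process $\check y$
satisfies all three assumptions with an $M$ that does not depend on $N$.
Lemma~\ref{lem:stability}(b), applied to $y^0_i-\check y_i$, gives
$y^0=\check y$.

We may therefore apply Theorem~\ref{thm:main} conditionally on $(\alpha_i)$, with
$\kappa=0$. Tightness and convergence in distribution carry over to the
unconditional law by dominated convergence.

\emph{Parts (a) and (b).} In (a), $b_p=o(N^{-1/2})$ whatever the value of
$\rho_*$. In (b), $b_p=0$. In both cases condition (i) of the theorem applies.
In (b), Lemma~\ref{lem:date}(b) also gives
\[
N\omega^2=d'\Sigma_x^{-1}d\sum_{j=0}^he_1'\Phi_j\Sigma_u\Phi_j'e_1 .
\]
With $x^0_{it}=\varepsilon_ty^0_{i,t-1}$, we have
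$\Sigma_x=N^{-1}\sum_i\E[x^0_{it}x_{it}^{0\prime}\mid\alpha_i]
-\E[\bar x^0_t\bar x_t^{0\prime}\mid(\alpha_i)]$. The first term tends to
$\Sigma_\infty$ by the law of large numbers. The second has expectation $O(1/N)$,
because the $x^0_{it}$ are independent across $i$ and centered given $\cA^+$.
Hence $N\omega^2\xrightarrow{p}V_h$.

\emph{Part (c).} Take $p=\max\{p_A,1\}$. Then $R^V$ is a subvector of $R$, and
$\eta_{it,0}=u^*_{it}$. Let $r^V$ and $Q^V$ be the corresponding parts of $r$ and
$Q$. By Lemmas~\ref{lem:weights} and~\ref{lem:scores}, the error in the one-step
coefficients is
\[
[u^*,r^V][r^V,r^V]^{-1}=\frac1n\sum_t\ip{u_t^*}{r_t^V}(Q^V)^{-1}+o_p((NT)^{-1/2}).
\]
The vectors $\sqrt N\,\mathrm{vec}\ip{u_t^*}{r_t^V}$ are martingale differences
with covariance $Q^V\otimes\Sigma_u$. Since $p$ is fixed, the proof of
Lemma~\ref{lem:date}(a), with $r^V$ in place of $x$, shows that they are
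$\prec_{\bar q/2}1$. The normality argument of Appendix~\ref{app:mainproof}
therefore applies to each linear combination. As for $\Sigma_x$, the matrix $Q^V$
converges in probability to the covariance $Q_\infty$ of
\[
R^V_{it}-\E[R^V_{it}\mid\cA^+]-\E[R^V_{it}\mid\alpha_i]+\E R^V_{it}.
\]
This is AXW's population Gram matrix. The vectorized coefficients thus have
limiting covariance $Q_\infty^{-1}\otimes\Sigma_u$, which is their $\Sigma_\psi$
up to the ordering of coordinates. The response is a polynomial in these
coefficients, so the delta method completes the proof.\qed

\subsection{Proofs of the lemmas}\label{app:lemmaproofs}

\begin{proof}[Proof of Lemma~\ref{lem:stability}]
(a) Expand $f$ in its defining series. Each product in question is then a sum of
terms containing one or two multipliers of the form $\varepsilon_t$ or $F_{j,t}$.
In each term, the aggregate innovation of the latest multiplier is independent of
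the states, of $v$, and of any earlier multiplier. Integrating it out gives zero,
since $\E\varepsilon_t$, $\E F_{j,t}$, and $\E\varepsilon_tF_{j,t}$ all vanish.

(b) Let $\cT_j(\Sigma)=\E[G_{j,t}\Sigma G_{j,t}']$. These maps are linear and
preserve the positive semidefinite order. By the argument in (a), the terms
$G_{j,t-j}y_{i,t-j-1}$ are orthogonal to each other and to $a_i+v_{it}$. Hence
$S=N^{-1}\sum_i\E y_{it}y_{it}'$ satisfies
\[
S=\frac1N\sum_i(a_ia_i'+\E v_{it}v_{it}')+\sum_j\cT_j(S).
\]
We have $\E v_{it}v_{it}'\succeq M^{-1}I$, so $M^{-1}I\preceq S\preceq M^2I$ and
$\sum_j\cT_j(S)\preceq(1-M^{-3})S$. Also $\cT_j(S)\preceq C\rho^{2j}S$. For some
$\rho_1\in(\rho,1)$ depending only on $M$ and $\rho$, it follows that
\begin{equation}\label{eq:contract}
\sum_{j\ge0}\rho_1^{-2(j+1)}\cT_j(S)\preceq(1-c)S .
\end{equation}
Let $b$ be the least number such that $\E D_tD_t'\preceq bS$ for all $t\le t_0$.
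Orthogonality gives
$\E D_tD_t'=\sum_j\cT_j(\E D_{t-j-1}D_{t-j-1}')\preceq(1-c)bS$. Hence $b=0$.

(c) Let $\Delta_t=y_{it}-y_{it}^\dagger$, which is zero for $t<0$. For $t\ge0$,
\[
\Delta_t=\Xi_{it}(u_{i0}-u_{i0}^\dagger)+(G_{t,0}-G_{t,0}^\dagger)y_{i,-1}
+\sum_{j=0}^{t-1}G_{j,t-j}\Delta_{t-j-1}.
\]
The terms of the last sum have multipliers dated after $0$. They are therefore
orthogonal to each other and to the first two terms, and
\[
\E\Delta_t\Delta_t'\preceq C\chi_i^2\rho^{2t}S
+\sum_{j<t}\cT_j(\E\Delta_{t-j-1}\Delta_{t-j-1}').
\]
Induction with \eqref{eq:contract} gives
$\E\Delta_t\Delta_t'\preceq(C/c)\chi_i^2\rho_1^{2t}S$. Since
$\|\Delta_t\|_q\le2\chi_i$ and $2<\bar q<q$, interpolation gives
$y_i\prec\chi_i$.

The multipliers $\varepsilon_t$ and $F_{j,t}$ are independent of the lagged
state, so no moments are lost in forming $x$ and $f$. In particular,
$\|f_{it}\|_{\bar q}\le C\kappa\chi_i$ and
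\[
\|f_{it}-f_{it}^\dagger\|_{\bar q}
\le2\kappa\rho^t\chi_i+\sum_{j<t}\kappa\rho^j\|\Delta_{t-j-1}\|_{\bar q}
\le C\kappa\chi_i\varrho^t .
\]
The same argument applies to $x$. The claim for $v$ follows from (R1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bilinear}]
Shifting the row or column index of $K$ changes neither of its norms, so we may
ignore the shifts. Rule (R3), summed along the diagonals of $K$, bounds the mean.

For the variance we use a martingale decomposition in the spirit of \citet{ws}.
Write $Z=\sum_{j,k\ge0}Z^{jk}$, where
\[
Z^{jk}=\sum_{s,t}K_{s+j,t+k}X^j_sY^k_t,\qquad
X^j_s=P_sX_{s+j},\qquad Y^k_t=P_tY_{t+k}.
\]
By (R2), $X^j\prec_4\chi\varrho^j$ and $Y^k\prec_4\chi'\varrho^k$. Both are
martingale difference sequences. The part of $Z^{jk}$ with $t<s$ is a sum of
martingale differences in $s$. By H\"older's inequality and \eqref{eq:burk}, its
second moment is at most
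\[
\sum_s\|X_s^j\|_4^2\Bigl\|\sum_{t<s}K_{s+j,t+k}Y_t^k\Bigr\|_4^2
\le C(\chi\chi'\varrho^{j+k})^2\|K\|_F^2 .
\]
The part with $s<t$ is symmetric. For $s=t$, (R1) gives
$X^jY^k\prec_2\chi\chi'\varrho^{j+k}$, and (R4) gives the same bound after
centering. Sum the $L^2$ norms over $j$ and $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
The nonzero rows of $W^{(t)}$ have index at least $t$, and its nonzero columns
have index at most $t$. Thus $W^{(t)}$ and $W$ are lower triangular. The diagonal
of $W$ is $(0,1,\ldots,1,0)$. For $s>t$,
\[
|W_{st}|\le\frac1{n-t}+\frac1{s-1}+\sum_{t<j<s}\frac1{(n-j)(j-1)}
\le\frac1{n-t}+\frac1{s-1}+\frac{C\log n}n .
\]
Summing the squares, or summing along one diagonal, gives the first bound. For
the second, write
$W^{(t)}-\iota_t\iota_t'=-\iota_t^+\iota_t'-\iota_t\iota_t^{-\prime}
+\iota_t^+\iota_t^{-\prime}$. Both norms of a matrix $ab'$ are at most $|a||b|$,
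and $|\iota_t^+|=(n-t)^{-1/2}$ and $|\iota_t^-|=(t-1)^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:projection}]
\emph{Step 1: the Gram matrix.} Group the coordinates of $r_{it}$ by their lag
$\ell=0,\ldots,p$. By (R3), the blocks of $Q$ satisfy
$|Q_{j\ell}|\le C\varrho^{|j-\ell|}$, so $Q\preceq CI$. By
Lemma~\ref{lem:stability}(a) and $N\ge2$,
\[
\Sigma_x=\sigma_\varepsilon^2\E\ip{y_t}{y_t}
\succeq\sigma_\varepsilon^2\E\ip{v_t}{v_t}\succeq cI .
\]
Take a vector $g$, with parts $g_x$ and $g_y$ multiplying the $x$ and $y$
coordinates. By \eqref{eq:three}, $g'r_{it}$ is the sum of
$\sum_\ell g_{y,\ell}'v_{i,t-\ell}$ and a term uncorrelated with $v$. The
spectral bound in Assumption~\ref{ass:decay} gives
$g'Qg\ge(1-1/N)M^{-1}|g_y|^2$. Because $x$ is serially uncorrelated, the triangle
inequality also gives $(g'Qg)^{1/2}\ge c|g_x|-C|g_y|$. The two bounds imply
$Q\succeq cI$.

The vector $x_t$ is orthogonal to every $\cF_{t-1}$-measurable variable, so
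$QJ_x=J_x\Sigma_x$. From \eqref{eq:three},
\begin{equation}\label{eq:w}
w_{it,k}=\sum_{\ell\ge0}\Theta_{k+\ell}x_{i,t-\ell}+f_{i,t+k}+v_{i,t+k}.
\end{equation}
Hence $\E\ip{w_{t,k}}{x_t}=\Theta_k\Sigma_x$, which proves (a).

\emph{Step 2: decay of inverses.} Let $\Gamma$ be a symmetric block matrix,
finite or semi-infinite, with $\Gamma\succeq c_0I$ and
$|\Gamma_{j\ell}|\le C\varrho^{|j-\ell|}$. We show that the blocks of
$\Gamma^{-1}$ also decay geometrically, by the argument of \citet{ct}. Fix $j$
and $\ell$. Let $U$ be block diagonal, with $s$th block
$\exp(\epsilon\min\{|s-\ell|,|j-\ell|\})I$. The Schur test gives
\[
|U\Gamma U^{-1}-\Gamma|\le C\sum_{s\in\mathbb Z}\varrho^{|s|}(e^{\epsilon|s|}-1)\le c_0/2
\]
for a small $\epsilon>0$ that does not depend on $j$ or $\ell$. Thus
$|U\Gamma^{-1}U^{-1}|\le2/c_0$. Its $(j,\ell)$ block gives
$|(\Gamma^{-1})_{j\ell}|\le(2/c_0)e^{-\epsilon|j-\ell|}$.

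\emph{Step 3: orthogonality on each aggregate path.} Let $\Gamma$ be the average
over $i$ of the covariance matrices of $(v_{i,t-1},v_{i,t-2},\ldots)$. By
Assumption~\ref{ass:decay}, Step~2 applies to it. The pooled prediction equations
therefore have a unique square-summable solution $(\Lambda_{k,\ell})_{\ell\ge1}$,
and $|\Lambda_{k,\ell}|\le C\varrho^\ell$. These equations state that
\[
\nu_{it,k}=v_{i,t+k}-\sum_{\ell\ge1}\Lambda_{k,\ell}v_{i,t-\ell}
\quad\text{satisfies}\quad
\sum_i\E[v_{it}\nu_{is,k}']=0\quad(t<s).
\]
By (R1), $\nu_{i,k}\prec1$. These processes are centered and independent across
$i$. Applying \eqref{eq:burk} across $i$, to them and to their coupled
differences, gives $\bar\nu_k\prec N^{-1/2}$.

Fix $s$ and put $D_t=\sum_i\E[y_{it}\nu_{is,k}'\mid\cA]$ for $t<s$. Multiply
\eqref{eq:model} by $\nu_{is,k}'$, sum over $i$, and condition on $\cA$. The
terms in $a_i+v_{it}$ vanish, by the prediction equations and the independence of
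$(v,\nu)$ from $\cA$. What remains is
\[
D_t=\sum_{j\ge0}G_{j,t-j}D_{t-j-1},\qquad t<s .
\]
The matrix $D_t$ is a function of $(\zeta_j)_{j\le t}$ and is bounded in $L^2$
uniformly in $t$. Lemma~\ref{lem:stability}(b), applied to each column, gives
$D_t=0$. For $t\le s$, every block of $r_{it}$ equals $y_{ij}-a_i$ or
$\varepsilon_{j+1}y_{ij}$ for some $j<s$. This proves the first identity in
\eqref{eq:key}. The second follows from the first, because different units are
independent given $\cA$ and $\E[\nu_{is,k}\mid\cA]=0$.

\emph{Step 4: the remainder.} In \eqref{eq:w}, write $v_{i,t+k}$ as $\nu_{it,k}$
plus its predictor, and eliminate the lagged $v$'s using \eqref{eq:three}. The
result is
\begin{align*}
w_{it,k}={}&\Theta_kx_{it}
+\sum_{\ell\ge1}\{\Lambda_{k,\ell}(y_{i,t-\ell}-a_i)+\Psi_{k,\ell}x_{i,t-\ell}\}\\
&+\nu_{it,k}+f_{i,t+k}-\sum_{\ell\ge1}\Lambda_{k,\ell}f_{i,t-\ell},
\end{align*}
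where $\Psi_{k,\ell}=\Theta_{k+\ell}-\sum_{j=1}^\ell\Lambda_{k,j}\Theta_{\ell-j}$.
Choose $\rho_*\in(0,1)$ such that
$|\Lambda_{k,\ell}|+|\Psi_{k,\ell}|\le C\rho_*^{2\ell}$ for all $k\le h$. For
$\ell>p$, this bound is at most $C\rho_*^p\rho_*^\ell$.

If the model has order at most $p$, the coefficients with $\ell>p$ vanish. To see
this, let $\Phi^{(k)}(z)$ be the Taylor polynomial of $A(z)^{-1}$ of degree $k$.
Then $\Phi^{(k)}(z)A(z)=I+O(z^{k+1})$, and
$\Phi^{(k)}(L)A(L)v_{i,t+k}=\sum_{j\le k}\Xi_{ij}u_{i,t+k-j}$ is orthogonal to
$v_{i,t-\ell}$ for $\ell\ge1$. By uniqueness,
$I-\sum_\ell\Lambda_{k,\ell}z^{k+\ell}=\Phi^{(k)}(z)A(z)$, which proves (c). The
matrix $\Psi_{k,\ell}$ is then the coefficient of $z^{k+\ell}$ in
$\Phi^{(k)}(z)A(z)\Theta(z)$. Both polynomials have degree at most $k+p$.

In either case, $w_{it,k}=\Pi_k^0r_{it}+\nu_{it,k}+\delta^0_{it,k}$, where
$\Pi_k^0r_{it}$ collects $\Theta_kx_{it}$ and the terms in braces with
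$\ell\le p$. The process $\delta^0$ collects the remaining terms in braces and all
terms in $f$. It is centered, and (R1) gives
$\delta^0_{i,k}\prec(\kappa+b_p)\chi_i$. By \eqref{eq:key},
$\E\ip{\nu_{t,k}}{r_t}=0$. Hence $\eta_{it,k}=\nu_{it,k}+\delta_{it,k}$ with
\[
\delta_{it,k}=\delta^0_{it,k}-\Pi^1_kr_{it},\qquad
\Pi_k^1=\E\ip{\delta^0_{t,k}}{r_t}Q^{-1}.
\]
By (R3), and by Step~2 applied to $Q$, the block of $\Pi_k^1$ at lag $\ell$ has
norm at most $C(\kappa+b_p)\varrho^\ell$. A final use of (R1) gives
$\delta_{i,k}\prec(\kappa+b_p)\chi_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
Each coordinate of $r_i$, $\widetilde r_i$, or $\widetilde x_{i,\cdot+j}$ is a
time shift of a centered process that is $\prec\chi_i$. We apply
Lemma~\ref{lem:bilinear} to each unit and average using Minkowski's inequality
and $N^{-1}\sum_i\chi_i^2\le C$.

(a) The centered entries have $L^2$ norm at most $C\|W\|_F/n\le Cn^{-1/2}$. Since
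$\E\ip{r_t}{r_t}=Q$ and $\E\ip{x_{t+j}}{r_t}=0$, the means are at most
$C\|W-I\|_D/n\le C\log n/n$ in absolute value.

(b) Fix one coordinate of $\eta_k$ and one of $r$, and suppress them. The
contribution of $\delta$ has standard deviation at most $C(\kappa+b_p)\|K\|_F$
and absolute mean at most $C(\kappa+b_p)\|K\|_D$. The contribution of $\nu$ is
\[
\frac1N\sum_iZ_i-\sum_{s,t}K_{st}\bar\nu_s\bar r_t,\qquad
Z_i=\sum_{s,t}K_{st}\nu_{is}r_{it}.
\]
Since $K$ is lower triangular, \eqref{eq:key} gives
$\sum_iZ_i=\sum_i(Z_i-\E[Z_i\mid\cA])$. The last summands are uncorrelated,
because units are independent given $\cA$. Hence
\[
\E\Bigl(\frac1N\sum_iZ_i\Bigr)^2\le\frac1{N^2}\sum_i\mathrm{Var}(Z_i)
\le\frac CN\|K\|_F^2 .
\]
The term in $\bar\nu\bar r$ has mean zero by \eqref{eq:key}. Its $L^2$ norm is at
most $CN^{-1/2}\|K\|_F$ by Lemma~\ref{lem:bilinear}. For $K=I$, the total mean is
zero by the definition of $\Pi_k$, so only the bounds involving
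$\|I\|_F=\sqrt n$ remain.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:date}]
(a) By \eqref{eq:w} and $\Pi_hJ_x=\Theta_h$,
\begin{equation}\label{eq:psi}
\psi_t=\frac1N\sum_iz_{it}\,e_1'(v_{i,t+h}+f_{i,t+h}+\pi_{i,t-1}),
\end{equation}
where $\pi_{i,t-1}$ is $\cF_{t-1}$-measurable. The variable $z_{it}$ is
$\varepsilon_t$ times an $\cF_{t-1}$-measurable variable. Expand $f_{i,t+h}$ and
condition on $\cF_{t-1}$. Terms with a multiplier $F_{j,s}$, $s\ge t$, vanish
because $\E[F_{j,s}\mid\varepsilon_s]=0$. All other terms vanish because
$\E\varepsilon_t=0$. Thus $\E[\psi_t\mid\cF_{t-1}]=0$. Since $\psi_t$ is
$\cF_{t+h}$-measurable, $\psi_t=\sum_{j=0}^hP_{t+j}\psi_t$. Orthogonality of the
projections and stationarity give $\omega^2=\E\mu_t^2$.

For the dependence bound, suppress $h$ and write
\[
\ip{\eta_t}{x_t}=\ip{\delta_t}{x_t}-\bar\nu_t\bar x_t'+\frac1N\sum_i\nu_{it}x_{it}' .
\]
The first two terms are $\prec_{\bar q/2}\tau$ by (R1). In the third,
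$\nu_{it}x_{it}'\prec_{\bar q/2}\chi_i$. Given $(\cA,\zeta_0^\dagger)$, the pairs
formed by each summand and its coupled version are independent across $i$. By
\eqref{eq:key}, both the sum and the coupled sum have conditional mean zero. We
may therefore center each summand conditionally and apply \eqref{eq:burk} across
$i$, to the sum and to its coupled difference. This shows that the third term is
$\prec_{\bar q/2}N^{-1}(\sum_i\chi_i^2)^{1/2}\le CN^{-1/2}$. The bound for $\mu$
follows from (R2).

(b) Consider the projections
\begin{align*}
P_t^u&=\E[\,\cdot\mid\cF_t]-\E[\,\cdot\mid\cF_{t-1},\zeta_t],\\
P_t^F&=\E[\,\cdot\mid\cF_{t-1},\zeta_t]-\E[\,\cdot\mid\cF_{t-1},\varepsilon_t].
\end{align*}
Their ranges are orthogonal and lie in the range of $P_t$, so
$\omega^2\ge\|P_t^u\mu_t\|_2^2+\|P_t^F\mu_t\|_2^2$. For $j\ge0$, $z_{i,t-j}$ is
measurable with respect to $(\cF_{t-1},\varepsilon_t)$. Both projections
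annihilate $F_{\ell,s}y_{i,s-1}$ for $s\ne t$. Hence \eqref{eq:psi} gives
\[
P_t^u\mu_t=\frac1N\sum_i\sum_{j=0}^hz_{i,t-j}\,e_1'\Xi_{i,h-j}u_{it},\qquad
P_t^F\mu_t=\frac1N\sum_i\sum_{j=0}^hz_{i,t-j}\,e_1'F_{h-j,t}y_{i,t-1}.
\]
The $u_{it}$ are independent of each other and of these $z$'s, and $z_i$ is
serially uncorrelated. Therefore $\|P_t^u\mu_t\|_2^2=\omega_u^2$. Since
$|\Xi_{i0}'e_1|^2\ge M^{-1}$ and $N^{-1}\sum_i\E z_{it}^2=d'\Sigma_x^{-1}d$, we
have $\omega_u^2\ge c/N$. If $\kappa=0$ and the model has order at most $p$, then
$\delta=0$, and Lemma~\ref{lem:projection}(c) gives $\mu_t=P_t^u\mu_t$.

Finally, the $j=0$ term of $P_t^F\mu_t$ is
$\varepsilon_te_1'F_{h,t}\ip{y_{t-1}}{y_{t-1}}\Sigma_x^{-1}d$. If $(F_{j,t})_j$ is
independent of $\varepsilon_t$, this term is orthogonal to those with $j\ge1$.
Its conditional mean given $\zeta_t$ is
$\sigma_\varepsilon^{-2}\varepsilon_te_1'F_{h,t}d$. Jensen's inequality gives the
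last claim.
\end{proof}

\section{Proofs for the lower bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use the two-point method \citep[Chapter~2]{tsybakov}. If two laws have
Kullback--Leibler divergence at most $1/2$, Pinsker's inequality bounds their
total variation distance by $1/2$. Under one of the two laws, any estimator then
errs by at least half the distance between their targets, with probability at
least $1/4$.

Let $U=e_1d'/|d|$, so that $|U|=1$ and $e_1'Ud=|d|$. Let
$\zeta_t=(\varepsilon_t,\varepsilon_{2t})$ and $u_{it}$ be standard Gaussian
vectors of dimensions $2$ and $m$. Consider
\[
y_{it}=g_{t-h}Uy_{i,t-h-1}+u_{it},\qquad
g_t=\vartheta\varepsilon_t+\varsigma\varepsilon_{2t}.
\]
This is \eqref{eq:model} with $\Theta_h=\vartheta U$,
$F_{h,t}=\varsigma\varepsilon_{2t}U$, and all other $\Theta_j$ and $F_{j,t}$ equal
to zero. The target is $\theta_h=\vartheta|d|$. If $\|g_t\|_q\le1/2$, iteration
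gives a causal solution with $\|y_{it}\|_q\le2\|u_{it}\|_q$. Let
$M\ge2\|u_{it}\|_q$. The process then lies in $\cP(\kappa)$ whenever
$|\vartheta|\le c_0M$ and $|\varsigma|\le c_0\kappa$, for a small constant
$c_0>0$.

\emph{First pair.} Take $\varsigma=0$, and compare $\vartheta=c_1(NT)^{-1/2}$ with
$\vartheta=0$. Under the latter, the $y_{it}$ are iid standard Gaussian. Under the
former, condition on $\cA$ and on the observed past. The law of $(y_{it})_{i\le N}$
is then a mixture of Gaussian laws with identity covariance and means
$\vartheta\varepsilon_{t-h}Uy_{i,t-h-1}$. By the chain rule and convexity, the
divergence is at most $\frac12N(T+1)\vartheta^2M^2\le c_1^2M^2$. This is at most
$1/2$ for small $c_1$. The targets differ by $c_1|d|(NT)^{-1/2}$.

\emph{Second pair.} Let $\kappa>0$ and $\sigma=c_0\kappa$. Take
$\vartheta=\sigma\gamma$ and $\varsigma=\sigma\sqrt{1-\gamma^2}$, and compare
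$\gamma=(4T)^{-1/2}$ with $\gamma=0$. In both cases the $g_t$ are iid
$N(0,\sigma^2)$. The entire process $(g,u,y)$ thus has the same law in both. Given
that process, the $\varepsilon_t$ are independent with laws
$N(\gamma g_t/\sigma,1-\gamma^2)$. Only $\varepsilon_1,\ldots,\varepsilon_T$ are
observed, so the divergence is at most
\[
-\frac T2\log(1-\gamma^2)\le T\gamma^2=\frac14
\]
for every $N$. The targets differ by $c_0\kappa|d|/(2\sqrt T)$.

Choosing the pair with the larger separation proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:efficiency}}\label{app:efficiency}

Constants in this proof may depend on the model at $\gamma=0$ and on
$\bar\gamma$. We take $|\gamma|\le\bar\gamma$ and $NT$ large.

\emph{Stationary solutions.} Invert $A(L)$ in \eqref{eq:local}. The resulting
coefficients satisfy $\sum_j|\Theta_j(\gamma)-\Theta_j(0)|\le C(NT)^{-1/2}$, so
$\|\varepsilon_t\|_q\sum_j|\Theta_j(\gamma)|\le1-c$. For fixed $\alpha_i$, the
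right side of \eqref{eq:model} is thus a contraction on causal stationary
processes in $L^q$. Its fixed point satisfies, conditionally on $\alpha_i$,
\begin{equation}\label{eq:lip}
\|y_{it}(\gamma)\|_q\le C(1+|\alpha_i|),\qquad
\|y_{it}(\gamma)-y_{it}(0)\|_q\le C\frac{1+|\alpha_i|}{\sqrt{NT}} .
\end{equation}
The definition of $H_j$ gives
\begin{equation}\label{eq:shift}
\sqrt{NT}\{\theta_h(\gamma)-\theta_h(0)\}
=\gamma\sum_{j=0}^he_1'\Phi_{h-j}H_jd=\gamma V_h .
\end{equation}

\emph{Initial observations.} It suffices to prove the lower bound when more is
observed. Add to the data $\cA$, the $\alpha_i$, and the initial blocks
$Y_i=(y_{i0},\ldots,y_{i,-k_0})$, where $k_0=\max\{p_A,h\}$.

Given $\cA$, each iterate of the contraction, started at zero, is linear in
$\alpha_i$ and the Gaussian innovations. Given $\cA$ and the $\alpha_i$, the
blocks $Y_i$ are therefore independent with laws
$N(L_\gamma\alpha_i,\Omega_\gamma)$, for $\cA$-measurable matrices $L_\gamma$ and
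$\Omega_\gamma$. Each $y_{it}$ contains a fresh innovation with covariance
$\Sigma_u$, so $\Omega_0\succ0$ almost surely. Applying \eqref{eq:lip} with
$\alpha_i$ equal to zero and to the unit vectors gives
\[
|L_\gamma-L_0|+|\Omega_\gamma-\Omega_0|=O_p((NT)^{-1/2}).
\]
By the formula for Gaussian laws, the conditional divergence for the $N$ blocks is
$O_p\{(NT)^{-1}\sum_i(1+|\alpha_i|^2)\}=O_p(T^{-1})$. Their total variation
distance tends to zero, by Pinsker's inequality and bounded convergence. Their
likelihood ratio hence tends to one in probability under $\mathbb P_0$.

\emph{Local asymptotic normality.} Let $s_{it}=\sum_{j=0}^hH_jx_{i,t-j}$. The
remaining likelihood is that of a Gaussian regression. Under $\mathbb P_0$,
\begin{gather*}
\log\frac{d\mathbb P_\gamma}{d\mathbb P_0}
=\gamma\Delta-\frac{\gamma^2}2\mathcal I+o_p(1),\\
\Delta=\frac1{\sqrt{NT}}\sum_i\sum_{t=1}^Ts_{it}'\Sigma_u^{-1}u^*_{it},\qquad
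\mathcal I=\frac1{NT}\sum_i\sum_{t=1}^Ts_{it}'\Sigma_u^{-1}s_{it}.
\end{gather*}
Conditionally on $(\alpha_i)$, Lemma~\ref{lem:bilinear} shows that $\mathcal I$
differs from its mean by $O_p(T^{-1/2})$. Since $x$ is serially uncorrelated, the
law of large numbers across $i$ gives
\[
\mathcal I\xrightarrow{p}\sum_{j=0}^h\mathrm{tr}(H_j'\Sigma_u^{-1}H_j\Sigma_\infty)=V_h .
\]
The date sums $N^{-1/2}\sum_is_{it}'\Sigma_u^{-1}u_{it}^*$ are centered Gaussian
given $\cA$, the $\alpha_i$, and earlier innovations. Their conditional variances
average to $\mathcal I$, and their fourth moments are bounded. The martingale
central limit theorem gives $\Delta\xrightarrow{d}N(0,V_h)$.

The experiment is thus locally asymptotically normal with information $V_h$. By
\eqref{eq:shift}, the target has derivative $V_h$. In such an experiment, the
local asymptotic minimax theorem \citep[Theorem~3.11.5]{vw} bounds the risk below
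by that of a centered normal variable whose variance is the squared derivative
divided by the information. That variance is $V_h$.

\emph{Attainment.} Take any sequence of values $\gamma$ with
$|\gamma|\le\bar\gamma$. By \eqref{eq:lip}, conditionally on almost every
$(\alpha_i)$, the processes lie in $\cP(0)$ with fixed constants. They have order
at most $p$. Lemma~\ref{lem:date}(b), \eqref{eq:lip}, and the argument for
Corollary~\ref{cor:axw}(b) give $N\omega^2\xrightarrow{p}V_h$.
Theorem~\ref{thm:main} then yields
$\sqrt{NT}\{\widehat\theta_h-\theta_h(\gamma)\}\xrightarrow{d}N(0,V_h)$ along the
sequence. Since $\varphi$ is bounded and continuous, the risk converges to
$\E\varphi(|N(0,V_h)|)$ uniformly over $|\gamma|\le\bar\gamma$.\qed

\end{document}
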